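# Asymptotic Normality and Adaptive Confidence Intervals at Most Curves for Single Functional Index Quantile Regression with an Unknown Index and Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper proves asymptotic normality of kernel estimators of the conditional distribution and quantile in the single functional index model when the index is unknown and responses are missing at random. The data are i.i.d., and the law of the curves with an observed response is within a bounded factor of a log-concave law. The link is non-constant and lies in a known Hölder ball of order $s\in(1,2]$. The index is any vector of the unit ball. The bandwidth is computed from an estimate of the index error. Normality holds at almost every curve in each fixed model, and uniformly over models on average over curves. When the conditional density is bounded below near the quantile, the optimal order of length is found for quantile intervals whose average coverage is valid uniformly over models. This is done for every covariance spectrum $(\lambda_j)$, and one interval attains the optimum on all smoothness classes of the index. For smooth indices, the optimum equals the known-index rate $n^{-s/(2s+1)}$ if and only if $\lambda_j=O(j^{-s})$.

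**Keywords:** adaptive confidence interval, asymptotic normality, conditional quantile, functional single-index model, missing at random

## 1. Introduction

Nonparametric regression on curves converges slowly, because few curves of a sample lie close to a given one. The single functional index model avoids this by letting the response depend on the curve $X$ only through a projection $\langle\theta,X\rangle$. In applications, some responses are often missing at random (MAR). Kernel methods for functional data with MAR responses were studied by Ferraty, Sued, and Vieu (2013) and Ling, Liang, and Vieu (2015). In the single index model, Kadiri, Mekki, and Rabhi (2023) obtained convergence rates. Allal, Kadiri, and Rabhi (2024, Theorem 4.1) then stated a central limit theorem for the conditional distribution estimator and derived confidence intervals for the quantile.

That theorem treats $\theta$ as known. Estimation with an unknown index was studied by Ait-Saïdi et al. (2008), Chen, Hall, and Müller (2011), Novo, Aneiros, and Vieu (2019), and, for Gaussian curves, Balasubramanian, Müller, and Sriperumbudur (2022). These works concern consistency and rates. Limit laws at a new curve are available in functional linear models (Cardot, Mas, and Sarda, 2007; Sang, Shang, and Du, 2022), where the bias is removed by assuming that the slope is regular enough. The difficulty is that the error of an infinite-dimensional index may exceed the kernel noise, by an amount that depends on the unknown smoothness of $\theta$.

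The present study estimates this error and chooses the bandwidth so that the kernel noise dominates it. Under the assumptions of Section 2, it proves three results.

1. The estimators are asymptotically normal around the true values with no smoothness condition on $\theta$ and no condition on the decay or spacing of the covariance eigenvalues. This holds at almost every curve, and uniformly over models on average over curves (Theorem 4.1).
2. Suppose that the conditional density is bounded below near the quantile. Among intervals with uniformly valid average coverage, the optimal length on each smoothness class is of the order $L_{n,\nu}$ defined in (2.4). One interval attains all these orders. A version with asymptotically exact coverage loses an arbitrarily slowly growing factor (Corollary 4.2 and Theorem 4.2).
3. For smooth indices, this length is the known-index rate exactly when $\lambda_j=O(j^{-s})$ (Corollary 4.3). For $s=2$, Brownian motion is the boundary case.

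To the author's knowledge these results are new. They require more of the design and of the link than the known-index theorem does, and they allow an exceptional set of curves. Remark 4.2 shows that such a set is unavoidable at these rates.

Several ideas are borrowed. Estimating the loss of a preliminary estimator to obtain adaptive confidence sets goes back at least to Juditsky and Lambert-Lacroix (2003) and Robins and van der Vaart (2006). Coverage on average or at most points was used by Wahba (1983), by Cai, Low, and Ma (2014) and, for a functional slope, by Imaizumi and Kato (2019). The quantity $\tau_n$ below is a detection rate of the type found by Hilgert, Mas, and Verzelen (2013) for the functional linear model, and its lower bound uses the mixture method of Ingster and Suslina (2003). Estimation on nets follows Birgé (1983). The reweighting of the kernel is a variant of that of Hall, Wolff, and Yao (1999).

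Section 2 gives the model, the estimators and the assumptions. Section 3 studies the index error. Section 4 contains the limit theorem and the confidence intervals.

## 2. Model and estimator

### 2.1. The functional nonparametric framework

Let $(X_i,Y_i,\delta_i)$ be independent copies of $(X,Y,\delta)$, where $X$ takes values in an infinite-dimensional separable Hilbert space $\mathcal H$. The real response $Y$ is observed only when $\delta=1$. The model is

$$\mathbb P(Y\le y\mid X)=F(y,U),\qquad U=\langle\theta,X\rangle,\qquad \mathbb P(\delta=1\mid X,Y)=p(X)>0,\tag{2.1}$$

with $\theta$, $F$ and $p$ unknown. The targets are $F(y|x)=F(y,\langle\theta,x\rangle)$ and $\vartheta(\gamma,x)=\inf\{y:F(y|x)\ge\gamma\}$.

Let $\pi=\mathbb P(\delta=1)$, and let $\mathbb P_1$ be the law given $\delta=1$. Listed in order, the complete cases are i.i.d. with law $\mathbb P_1$ and are independent of the sequence $(\delta_i)$. They obey the first equation of (2.1). Under $\mathbb P_1$, let $X$ have mean $\mu$ and covariance operator $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Write $\|v\|_A^2=\langle v,Av\rangle$. The norm $\|\cdot\|_q$ is that of $L^q(\mathbb P_1)$, with all estimated quantities held fixed.

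Fix a probability measure $\psi$ on $\mathbb R$ and put

$$T=\psi([Y,\infty)),\qquad g(u)=\int F(y,u)\,\psi(dy),$$

so that $\mathbb E_1(T\mid X)=g(U)$. For given $s\in(1,2]$ and $M>0$, let

$$\mathcal G=\{f:\mathbb R\to[-1,1]:\ |f'|\le M,\ |f'(u)-f'(u')|\le M|u-u'|^{s-1}\},\qquad \varepsilon_n=n^{-s/(2s+1)}.$$

### 2.2. The estimators

Choose $\ell_n\to\infty$ with $\ell_n\le\log n$. Let $m$ be the largest power of two not exceeding $n/\ell_n$, and write $\varepsilon=\varepsilon_m$. Divide the first $4m$ complete cases into blocks $I_1,\dots,I_4$ of size $m$. The other complete cases among the $n$ observations form $I_5$. Wherever a formula below is undefined, any convention may be used.

Fix a finite set $\mathcal N\subset\mathcal G$ containing $0$, such that each $f\in\mathcal G$ is within $\varepsilon(1+|u|)^3$ of some member at every $u$, and

$$\log|\mathcal N|\le C\varepsilon^{-1/s}=Cm\varepsilon^2.\tag{2.2}$$

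Such a set exists. On a unit interval, $\mathcal G$ has uniform entropy at most $Cr^{-1/s}$ at precision $r$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), and $\sum_{j\in\mathbb Z}(1+|j|)^{-3/s}<\infty$.

**The index.** From $I_1$ compute the empirical mean $\hat\mu$ and covariance $\hat\Gamma$. Let $\hat\lambda_j$ be its eigenvalues and $\hat\Pi_k$ the projection on its first $k$ eigenvectors. Put $\hat\Gamma_+=\hat\Gamma+\varepsilon^2\mathrm{Id}$.

For $k\le m$ let $\eta_k^2=k/m+\varepsilon^2$. Let $\mathcal T_k$ be a maximal $\eta_k$-separated subset, for $\|\cdot\|_{\hat\Gamma_+}$, of $\{t=\hat\Pi_kt:\|t\|\le1\}$. On $I_2$, regress $T$ by least squares on the functions $f(\langle t,\cdot\rangle)$ with $(t,f)\in\mathcal T_k\times\mathcal N$. Among these $m$ fits, let $(\tilde\theta,\tilde g)$ have the smallest squared error on $I_3$. Put $V=\langle\tilde\theta,X\rangle$.

**The size of the error.** Let $\hat k$ minimise $\sqrt k/m+\hat\lambda_{k+1}$ over $1\le k\le m$, and let $\hat\tau^2$ be the minimum. For $i\in I_4$ put

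$$R_i=T_i-\tilde g(V_i),\qquad Z_i=R_i\,\tilde g'(V_i)\,\hat\Gamma_+^{-1/2}\hat\Pi_{\hat k}(X_i-\hat\mu).$$

With sums over $I_4$, define

$$\hat A=\max_{f\in\mathcal N}\frac1m\sum_i\{2R_if(V_i)-f(V_i)^2\},\qquad \hat Q=\frac1{m(m-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle,$$

$$\hat B^2=\hat A+|\hat Q|+\hat\tau^2+\varepsilon^2 .$$

**The kernel estimator.** Take any $h_n\in(0,\infty]$ with $nh_n\to\infty$, and set

$$\hat h=\min\{h_n,\ (n\ell_n\hat B^2)^{-1}\}.$$

Let $K\ge0$ be bounded and supported in $[0,1]$, with $\int K>0$. For a curve $x$ and $i\in I_5$, put $v=\langle\tilde\theta,x\rangle$, $K_i=K(|V_i-v|/\hat h)$ and $S_\pm=\sum_iK_i(V_i-v)_\pm$. The weights $W_i$ sum to one and are proportional to $K_iS_-$ if $V_i>v$ and to $K_iS_+$ otherwise. Thus $\sum_iW_i(V_i-v)=0$.

Let $H$ be the distribution function of a law on $[-1,1]$, and let $b=\hat h^2$. Define

$$\hat F(y|x)=\sum_{i\in I_5}W_iH\Big(\frac{y-Y_i}{b}\Big),\qquad \hat\vartheta(\gamma,x)=\inf\{y:\hat F(y|x)\ge\gamma\},\qquad \hat\sigma^2(x)=\sum_{i\in I_5}W_i^2.\tag{2.3}$$

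### 2.3. Assumptions on the functional variable

**(H1)** $\mathbb E_1\|X\|^2<\infty$ and $\Gamma$ is injective. The law of $X$ under $\mathbb P_1$ has a density, bounded away from $0$ and $\infty$, with respect to a probability measure $\Lambda$ whose two-dimensional projections are log-concave.

Non-degenerate Gaussian curves satisfy (H1), as do curves with independent log-concave principal component scores. In both cases $p$ may be any measurable function bounded away from zero. It may also be a logistic or probit function of any linear functional of the curve. The law of $(X,\delta)$ is unknown and is held fixed throughout.

### 2.4. The nonparametric model

**(H2)** $\|\theta\|\le1$, $F(y,\cdot)\in\mathcal G$ for all $y$, and $F(\cdot,u)$ is $M$-Lipschitz for all $u$.

**(H3)** $\operatorname{Var}_1g(U)\ge\kappa$ for a constant $\kappa>0$.

Let $\mathcal M$ be the set of models $(\theta,F)$ satisfying (H2) and (H3). In such a model $g\in\mathcal G$ and $\|\theta\|_\Gamma\ge\sqrt\kappa/M$. For $\nu\ge0$ and a fixed $R\ge1$, let $\mathcal M_\nu$ be the subset on which $\|\Gamma^{-\nu}\theta\|\le R$. In particular $\mathcal M_0=\mathcal M$. The estimators use $s$ and $M$, but not $\kappa$, $\nu$ or $R$. Define

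$$\rho_{n,\nu}^2=\min_{k\ge1}\Big(\frac kn+\lambda_{k+1}^{1+2\nu}\Big),\qquad \tau_n^2=\min_{k\ge1}\Big(\frac{\sqrt k}{n}+\lambda_{k+1}\Big),\qquad L_{n,\nu}=\varepsilon_n+\rho_{n,\nu}+\tau_n.\tag{2.4}$$

Since $\Gamma$ has finite trace, $\lambda_k\le C/k$, and so $L_{n,\nu}=O(n^{-1/4})$.

Below, $c$ and $C$ are positive constants that may change from line to line. These constants and all $O_P$ bounds are uniform over the class of models under discussion.

## 3. Asymptotic study

### 3.1. Preliminary lemmas

**Lemma 3.1.** Assume (H1).

(i) $\mathbb P_1(|\langle w,X-\mu\rangle|>z\|w\|_\Gamma)\le Ce^{-cz}$ for all $w$ and $z>0$. All moments of $\|X\|$ are finite.

(ii) If $\|t\|_\Gamma=1$, the density of $\langle t,X\rangle$ is at most $C$. For all $w$ and all Borel sets $A$,
$$\mathbb E_1\big[|\langle w,X-\mu\rangle|\,\mathbf 1\{\langle t,X\rangle\in A\}\big]\le C\|w\|_\Gamma|A|.$$
For each $\eta>0$, this density is at least some $c_\eta>0$ within distance $c_\eta$ of any point between its $\eta$ and $1-\eta$ quantiles.

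(iii) For every model in $\mathcal M$, every $t$ and every measurable $f$,
$$\|g(U)-f(\langle t,X\rangle)\|_2\ge c\min_\beta\|\theta-\beta t\|_\Gamma.$$

*Proof.* Passing from $\mathbb P_1$ to $\Lambda$ changes probabilities, variances and $L^2$ distances by bounded factors. It changes the mean of $\langle w,X\rangle$ by $O(\|w\|_\Gamma)$. So one may work under $\Lambda$.

Two published facts are used. Log-concave densities on $\mathbb R$ or $\mathbb R^2$ with mean zero and identity covariance are bounded by $Ce^{-c|z|}$ (Kim and Samworth, 2016, Theorem 2). If log-concave densities converge weakly to a density, the limit is log-concave and the convergence holds almost everywhere (Cule and Samworth, 2010, Proposition 2).

The first fact gives the tail bound in (i) and the upper bounds in (ii). Minkowski's inequality over the principal components then gives the moments of $\|X\|$.

For the lower bound in (ii), let $u$ lie between the two quantiles. For small $c_\eta$, each half-line outside $[u-c_\eta,u+c_\eta]$ has mass at least $c\eta$. By (i), half of that mass lies in an interval of bounded length. Each half-line therefore contains a point where the density is bounded below, and unimodality gives the bound in between.

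In (iii), the cases where $t$ is a multiple of $\theta$ are immediate. Otherwise standardise, so that $g(U)=g_*(\zeta_1\cos\phi+\zeta_2\sin\phi)$. Here $\zeta_1$ is the standardised $\langle t,X\rangle$, the pair $(\zeta_1,\zeta_2)$ has an isotropic log-concave density $q$, and $g_*$ lies in a fixed multiple of $\mathcal G$. It suffices to bound $\mathbb E\operatorname{Var}(g(U)\mid\zeta_1)/\sin^2\phi$ from below. Since the density of $\zeta_1$ is bounded, this ratio is at least

$$c\iiint\Big(\int_{w'}^{w}g_*'(u\cos\phi+z\sin\phi)\,dz\Big)^2q(u,w)\,q(u,w')\,du\,dw\,dw'.$$

Suppose that this integral tends to zero along a sequence. Along a subsequence, $\phi$ converges, $g_*$ converges locally in $C^1$, and $q$ converges almost everywhere to a log-concave density. By Fatou's lemma the integral is zero for the limits. Hence the limiting $g_*'(u\cos\phi+w\sin\phi)$ vanishes on the interior of the convex support of $q$. The limiting variance of $g(U)$ is then zero, which contradicts (H3). ∎

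**Lemma 3.2.** Assume (H1) and let $\Gamma_+=\Gamma+\varepsilon^2\mathrm{Id}$. With probability tending to one,

$$\tfrac12\Gamma_+\le\hat\Gamma_+\le2\Gamma_+,\qquad \|\Gamma_+^{-1/2}(\hat\mu-\mu)\|\le m^{-1/20}.\tag{3.1}$$

*Proof.* Let $\Xi=\Gamma_+^{-1/2}(X-\mu)$, so that $\|\Xi\|^2\le m^{4/5}\|X-\mu\|^2$. The mean $\bar\Xi$ over $I_1$ satisfies $\mathbb E\|\bar\Xi\|^2\le Cm^{-1/5}$, which gives the second bound.

Now truncate at $\|X-\mu\|^2\le m^{1/10}$. By Lemma 3.1(i), this alters no observation with probability tending to one, and it alters $\mathbb E_1(\Xi\otimes\Xi)$ by $o(1)$. Rudelson's inequality (Rudelson, 1999; see Oliveira, 2010, for the dimension-free form) has the following consequence. For $m$ i.i.d. vectors with squared norms $o(m/\log m)$ and second moment operator of norm at most one, the empirical second moment operator is consistent in operator norm. Thus $\|\Gamma_+^{-1/2}(\hat\Gamma-\Gamma)\Gamma_+^{-1/2}\|\to0$ in probability. ∎

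On the event (3.1), the min–max principle gives $\hat\lambda_j+\varepsilon^2\asymp\lambda_j+\varepsilon^2$. Hence

$$\hat\tau+\varepsilon\asymp\tau_m+\varepsilon,\qquad \|\langle w,X-\hat\mu\rangle\|_2\le2\|w\|_{\hat\Gamma_+}\quad\text{for all }w.\tag{3.2}$$

**Lemma 3.3.** Let $m\eta^2\ge1$, and consider a finite family of functions of $X$ bounded by one. Suppose that one member is within $\eta$ of $g(U)$ in $\|\cdot\|_2$, and that for each $j\ge1$ at most $\exp(Cjm\eta^2)$ members are within $j\eta$. Then the least squares fit on $m$ complete cases has error $O_P(\eta)$.

*Proof.* For a member $f$ at distance $d$, the excess loss $(T-f)^2-(T-g(U))^2$ is bounded, with mean $d^2$ and variance at most $16d^2$. Its empirical mean is therefore $O_P(\eta^2)$ for the best member. By Bernstein's inequality, it falls below $d^2/2$ with probability at most $e^{-cmd^2}$. The probability that this occurs for some member with $d\ge J\eta$ is at most $\sum_{j\ge J}\exp\{m\eta^2(C(j+1)-cj^2)\}$, which is small for large $J$. ∎

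### 3.2. Convergence rate and estimation of the index error

Put $r=g(U)-\tilde g(V)$ and $e=\|r\|_2$.

**Theorem 3.1.** Assume (H1).

1. Uniformly on $\mathcal M_\nu$, $e=O_P(\varepsilon_m+\rho_{m,\nu})$.
2. Uniformly on $\mathcal M$, $e=O_P(\hat B)$ and $\hat B=O_P(e+\tau_m+\varepsilon_m)$.

*Proof of part 1.* Work on the event (3.1). Let $k$ attain $\rho_{m,\nu}$, so that $k\le m$ for large $m$. Put $\bar\lambda=\hat\lambda_{k+1}+\varepsilon^2$.

If $\nu\le1/2$, operator monotonicity of the power $2\nu$ gives $\|\hat\Gamma_+^{-\nu}\theta\|\le CR$. Hence $\|\theta-\hat\Pi_k\theta\|^2_{\hat\Gamma_+}\le C\bar\lambda^{1+2\nu}$.

If $\nu>1/2$, use $\|\hat\Gamma^\nu-\Gamma^\nu\|=O_P(m^{-\min(\nu,1)/2})$. For $\nu\le1$ this follows from the inequality $\|A^\nu-B^\nu\|\le\|A-B\|^\nu$. For $\nu>1$ it holds because a Lipschitz function of self-adjoint operators is Lipschitz in Hilbert–Schmidt norm. Therefore

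$$\|\theta-\hat\Pi_k\theta\|^2_{\hat\Gamma_+}=O_P\big(\bar\lambda^{1+2\nu}+\bar\lambda m^{-\min(\nu,1)}\big)=O_P\big(\bar\lambda^{1+2\nu}+m^{-1}\big).$$

In both cases some $t\in\mathcal T_k$ has $\|t-\theta\|_\Gamma=O_P(\varepsilon+\rho_{m,\nu})$. The function $g(\cdot+\langle\theta-t,\mu\rangle)$ belongs to $\mathcal G$, and it can be replaced by a member of $\mathcal N$ at a cost $C\varepsilon$. Let $\eta$ be $\eta_k$ plus the smallest error in the $k$-th family. Then $\eta=O_P(\varepsilon+\rho_{m,\nu})$.

Next count the members within $j\eta$ of $g(U)$. By Lemma 3.1(iii) and the lower bound on $\|\theta\|_\Gamma$, such a member satisfies $\|t-\beta\theta\|_\Gamma\le Cj\eta$ for some $|\beta|\le C$. Since $\varepsilon\le\eta$, the same bound holds in $\|\cdot\|_{\hat\Gamma_+}$. Discretising $\beta$ and comparing volumes bounds the count by

$$|\mathcal N|\,(1+C/\eta)\,(Cj\eta/\eta_k)^k\le\exp(Cjm\eta^2),$$

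where (2.2) and $k\le m\eta_k^2$ were used. By Lemma 3.3, the $k$-th fit has error $O_P(\eta)$. A second application, to the $m$ fits on $I_3$, proves part 1, because $\log m\le Cm\varepsilon^2$.

*Proof of part 2.* Condition on $I_1,I_2,I_3$. By part 1 with $\nu=0$, one may assume that (3.1) holds and that $e$ is below any given constant.

*The two statistics.* The variable $2R_if(V_i)-f(V_i)^2$ is bounded and has variance at most $C\|f(V)\|_2^2$. By Bernstein's inequality and (2.2), with probability tending to one all the empirical means defining $\hat A$ are within $\frac12\|f(V)\|_2^2+C\varepsilon^2$ of their expectations. Thus, for all $f\in\mathcal N$,

$$2\mathbb E_1[rf(V)]-\tfrac32\|f(V)\|_2^2-C\varepsilon^2\le\hat A\le2e^2+C\varepsilon^2.\tag{3.3}$$

Let $Q=\|\mathbb E_1Z\|^2$. By (3.2), $Q\le Ce^2$, and the second moment operator of $Z$ has norm at most $C$ and rank at most $\hat k$. Hoeffding's variance formula gives $\operatorname{Var}\hat Q\le C(Q/m+\hat k/m^2)$. Since $\hat\tau^2\ge\sqrt{\hat k}/m$,

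$$Q=O_P(|\hat Q|+\hat\tau^2),\qquad |\hat Q|=O_P(e^2+\hat\tau^2).\tag{3.4}$$

Relations (3.2)–(3.4) prove the upper bound on $\hat B$.

*Linearisation.* Write the linear regression of $U$ on $V$ as

$$U=\beta_0+\beta V+D,\qquad D=\langle\Delta,X-\mu\rangle,\qquad\Delta=\theta-\beta\tilde\theta.\tag{3.5}$$

Lemma 3.1(iii) gives $\|D\|_2\le Ce$. By (H3), $\tilde g(V)$ has standard deviation at least $\sqrt\kappa-e$. It follows that

$$c\le\|\tilde\theta\|_\Gamma\le C,\qquad c\le|\beta|\le C,\qquad\|\Delta\|\le C.\tag{3.6}$$

Let $a(u)=g(\beta_0+\beta u)-\tilde g(u)$. This function lies in a fixed multiple of $\mathcal G$, and $\|a(V)\|_2\le Ce$. Taylor's formula and Lemma 3.1(i) give

$$r=a(V)+\beta^{-1}\tilde g'(V)D+r_1,\qquad \|r_1\|_2\le Ce\,\big(\|a'(V)\|_4+e^{s-1}\big).$$

The norm $\|a'(V)\|_4$ tends to zero with $e$, uniformly. To see this, suppose that $|a'(u)|\ge\eta$ at a point between the $\eta$ and $1-\eta$ quantiles of $V$. Then $|a'|\ge\eta/2$ on a neighbourhood of fixed size, on which the density of $V$ is bounded below. This forces $\|a(V)\|_2$ to exceed a positive constant depending on $\eta$, which is impossible for small $e$. So $\|a'(V)\|_4^4\le C\eta$ for small $e$.

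One may therefore assume $\|r_1\|_2\le e/4$. Multiplying the expansion by $r$ yields

$$\tfrac34e^2\le\mathbb E_1[ra(V)]+C\,|\mathbb E_1[r\tilde g'(V)D]|.\tag{3.7}$$

*The first term of (3.7).* For a small constant $\zeta>0$, one has $\zeta a\in\mathcal G$. Apply (3.3) to a member of $\mathcal N$ that approximates $\zeta a$. This gives

$$2\zeta\,\mathbb E_1[ra(V)]\le\hat A+C(\zeta^2e^2+e\varepsilon+\varepsilon^2).$$

Fixing $\zeta$ small enough, one obtains $\mathbb E_1[ra(V)]\le e^2/4+C(\hat A+e\varepsilon+\varepsilon^2)$.

*The second term of (3.7).* Decompose

$$D=\langle\hat\Pi_{\hat k}\Delta,X-\hat\mu\rangle+\langle\Delta-\hat\Pi_{\hat k}\Delta,X-\hat\mu\rangle+\langle\Delta,\hat\mu-\mu\rangle .$$

Note that $\|\Delta\|_{\hat\Gamma_+}\le C(e+\varepsilon)$. The first part contributes $\langle\hat\Gamma_+^{1/2}\Delta,\mathbb E_1Z\rangle$, which is at most $C(e+\varepsilon)\sqrt Q$ in absolute value. By (3.2) and (3.6), the second contributes at most $Ce(\hat\lambda_{\hat k+1}+\varepsilon^2)^{1/2}\le Ce(\hat\tau+\varepsilon)$. By (3.1), the third contributes at most $Cm^{-1/20}e(e+\varepsilon)$.

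Substituting in (3.7) and absorbing the multiples of $e^2$ gives $e^2\le C(\hat A+Q+\hat\tau^2+\varepsilon^2)$ for large $m$. By (3.4), $e=O_P(\hat B)$. ∎

## 4. Asymptotic normality

Let $\mathcal A$ be generated by the blocks $I_1,\dots,I_4$, the indicators $\delta_i$ and the curves $X_i$. Let $\Phi$ be the standard normal distribution function. Fix $\eta_0\in(0,1/2)$ and put

$$d_n(x)=\mathbb E\,\sup_{y,z}\left|\,\mathbb P\left(\frac{\hat F(y|x)-F(y|x)}{\hat\sigma(x)\sqrt{F(y|x)(1-F(y|x))}}\le z\ \Big|\ \mathcal A\right)-\Phi(z)\right|.$$

The supremum is over all $z$ and all $y$ with $\eta_0\le F(y|x)\le1-\eta_0$. Let $X_0$ be a new curve with law $\mathbb P_X$, independent of the data.

**Theorem 4.1.** Assume (H1).

1. $\sup_{\mathcal M}\int d_n(x)\,\mathbb P_X(dx)\to0$. Moreover, uniformly on each $\mathcal M_\nu$,
$$\hat\sigma(X_0)=O_P\big((nh_n)^{-1/2}+\ell_nL_{n,\nu}\big).$$
2. Suppose also that $\ell_n/(\log\log n)^2\to\infty$. For each fixed model in $\mathcal M_\nu$ and $\mathbb P_X$-almost every $x$, one has $d_n(x)\to0$, and $\hat\sigma(x)$ obeys the same bound.
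3. If $nh_n\ell_n^2L_{n,\nu}^2\to0$, then $\hat h=h_n$ with probability tending to one, uniformly on $\mathcal M_\nu$.

*Proof.* Since $p>0$, the law $\mathbb P_X$ is absolutely continuous with respect to the law of $X$ under $\mathbb P_1$. Both laws are fixed, so it suffices to argue with $X_0$ drawn under $\mathbb P_1$. Parts 1 and 2 are treated together. In case 1, $x=X_0$ and the bounds are uniform over models. In case 2, the model and $x$ are fixed.

By Theorem 3.1, $\hat B=O_P(L_{m,\nu})$. Also $L_{m,\nu}\le(2\ell_n)^{1/2}L_{n,\nu}$. These bounds prove part 3. Together with $\hat B\ge\varepsilon_n$ they give

$$\ell_n^{1/2}\hat B\le(n\hat h)^{-1/2}=O_P\big((nh_n)^{-1/2}+\ell_nL_{n,\nu}\big),\qquad n\hat h^{2s+1}\le\ell_n^{-(2s+1)}.\tag{4.1}$$

In particular, $\hat h\to0$ and $n\hat h\to\infty$ in probability.

Put $H_i=H((y-Y_i)/b)$ and decompose

$$\hat F(y|x)-F(y|x)=\sum_iW_i\{H_i-\mathbb E(H_i\mid\mathcal A)\}+B_n(y).\tag{4.2}$$

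Let $D(x)=\langle\Delta,x-\mu\rangle$, with $\Delta$ as in (3.5). Two lemmas control the terms of (4.2).

**Lemma 4.1.** In case 1, $D(x)=O_P(e)$. In case 2, $D(x)=O_P(e\log\log n)$ for almost every $x$. In both cases $n\hat h\hat\sigma^2(x)$ and its inverse are $O_P(1)$, and

$$\max_iW_i=O_P(\hat\sigma^2(x)),\qquad \sum_iW_i|D_i|=O_P(e).$$

*Proof.* Recall that $\|D\|_2\le Ce$, which gives the first claim.

In case 2, $\Delta$ depends only on the first $3m$ complete cases, where $m=2^j$. Choose $C$ large. By Lemma 3.1(i), the event $|D(X_0)|>C(\log j)\|D\|_2$ has probability $O(j^{-2})$. These probabilities are summable. By Fubini's theorem, the probability of the same event at a fixed $x$ tends to zero for almost every $x$. This proves the second claim.

Next consider the rank $\mathbb P_1(V\le v)$ of $v=\langle\tilde\theta,x\rangle$. In case 1 it is uniformly distributed. In case 2, the number $\mathbb P_1(U\le\langle\theta,x\rangle)$ lies in $(0,1)$ for almost every $x$. Since $\|D\|_2$ and $D(x)$ tend to zero in probability, (3.5) shows that the rank approaches this number or its complement.

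So, outside an event of arbitrarily small probability, Lemma 3.1(ii) and (3.6) bound the density of $V$ above and below on $[v-\hat h,v+\hat h]$. The block $I_5$ is independent of $(\tilde\theta,\hat h)$, and $|I_5|\asymp n$ with probability tending to one. Chebyshev's inequality then gives

$$S_\pm\asymp n\hat h^2,\qquad\sum_iK_i\asymp\sum_iK_i^2\asymp n\hat h.$$

Hence $W_i\asymp K_i/(n\hat h)$, which yields the claims on $\hat\sigma$ and $\max_iW_i$. Finally, by Lemma 3.1(ii), the conditional mean of $(n\hat h)^{-1}\sum_iK_i|D_i|$ is at most $C\|D\|_2$. ∎

**Lemma 4.2.** In case 1, $\sup_y|B_n(y)|=O_P(\ell_n^{-1/2}\hat\sigma(x))$. In case 2, the same bound holds with an extra factor $\log\log n$.

*Proof.* Since $\mathbf 1\{Y_i\le y-b\}\le H_i^2\le H_i\le\mathbf 1\{Y_i\le y+b\}$, assumption (H2) gives

$$|\mathbb E(H_i^j\mid\mathcal A)-F(y,U_i)|\le Mb,\qquad j=1,2.\tag{4.3}$$

Replace $U_i$ by $\beta_0+\beta V_i$, at a cost $M|D_i|$, and expand $F(y,\cdot)$ around $\beta_0+\beta v$. The linear term vanishes because $\sum_iW_i(V_i-v)=0$. Since $\beta_0+\beta v=\langle\theta,x\rangle-D(x)$,

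$$\sup_y|B_n(y)|\le C\Big(\hat h^s+\sum_iW_i|D_i|+|D(x)|\Big).$$

The result follows from Lemma 4.1, (4.1) and $e=O_P(\hat B)$. ∎

*End of the proof of Theorem 4.1.* Given $\mathcal A$, the summands in (4.2) are independent. By (4.3) and Lemma 4.1, their total variance divided by $\hat\sigma^2(x)$ differs from $F(y|x)(1-F(y|x))$ by

$$O_P\Big(b+\sum_iW_i|U_i-\langle\theta,x\rangle|\Big)=o_P(1),$$

uniformly in $y$. Their Lyapunov ratio is $O_P(\max_iW_i/\hat\sigma(x))=o_P(1)$, uniformly over the admissible $y$.

The Berry–Esseen inequality and Lemma 4.2 now show that the supremum in $d_n(x)$ tends to zero in probability. As it is bounded by one, its expectation tends to zero. The bounds on $\hat\sigma$ follow from Lemma 4.1 and (4.1). ∎

**Remark 4.1.** Suppose that $\theta$ is known and that $p$ depends only on the index. Suppose also that $p$ and the density of the index are continuous and positive at $\langle\theta,x\rangle$. Then $S_+/S_-\to1$, so the weights are asymptotically those of Allal et al. (2024). In their notation, $n\phi_{\theta,x}(h)\hat\sigma^2\to M_2/(M_1^2p)$, and the limiting variance is $M_2F(1-F)/(M_1^2p)$. The factor $F(p-F)$ printed in that paper, which is negative when $p<F$, should read $F(1-F)/p$.

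### 4.1. Application: the conditional quantile

**Corollary 4.1.** Under the conditions of Theorem 4.1(2), the following holds for almost every $x$. If $\gamma\in(0,1)$ and $F(\cdot|x)$ has a derivative $f_\gamma>0$ at $\vartheta(\gamma,x)$, then

$$\frac{f_\gamma\,\{\hat\vartheta(\gamma,x)-\vartheta(\gamma,x)\}}{\hat\sigma(x)\sqrt{\gamma(1-\gamma)}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*Proof.* The point $y_n=\vartheta(\gamma,x)+z\hat\sigma(x)\sqrt{\gamma(1-\gamma)}/f_\gamma$ is $\mathcal A$-measurable, and

$$F(y_n|x)=\gamma+z\hat\sigma(x)\sqrt{\gamma(1-\gamma)}\,(1+o_P(1)).$$

The events $\hat\vartheta(\gamma,x)\le y_n$ and $\hat F(y_n|x)\ge\gamma$ coincide. By Theorem 4.1, their probability tends to $\Phi(z)$. ∎

### 4.2. Confidence intervals

Fix $\gamma\in(0,1)$ and $\xi\in(0,1/2)$. From now on, the following condition is added to the definitions of $\mathcal M$ and $\mathcal M_\nu$.

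**(H4)** For every $u$, the density of $F(\cdot,u)$ is at least $1/M$ within distance $1/M$ of its $\gamma$-quantile.

An interval $C_n(x)$ is called *honest* if

$$\liminf_n\ \inf_{\mathcal M}\ \mathbb P\{\vartheta(\gamma,X_0)\in C_n(X_0)\}\ge1-\xi .$$

Take $h_n=\infty$ and define

$$\hat C_n(x)=\big[\hat\vartheta(\gamma_-,x),\ \hat\vartheta(\gamma_+,x)\big],\qquad \gamma_\pm=\gamma\pm z\,\hat\sigma(x)\sqrt{\gamma(1-\gamma)}.$$

**Corollary 4.2.** Assume (H1).

1. If $z=\Phi^{-1}(1-\xi/2)$, then
$$\sup_{\mathcal M}\int\big|\mathbb P\{\vartheta(\gamma,x)\in\hat C_n(x)\}-(1-\xi)\big|\,\mathbb P_X(dx)\to0,$$
and $|\hat C_n(X_0)|=O_P(\ell_nL_{n,\nu})$ uniformly on each $\mathcal M_\nu$.
2. Let instead $\ell_n$ be a constant not smaller than $8/\pi$. For $z$ large enough, depending on the design and on $\mathcal M$ but not on $\nu$ or $R$, the interval is honest and $|\hat C_n(X_0)|=O_P(L_{n,\nu})$ uniformly on each $\mathcal M_\nu$.

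*Proof.* Write $\vartheta=\vartheta(\gamma,x)$. Almost surely $\hat F(\cdot|x)$ has no jump at $\vartheta$. So coverage is implied by $\gamma_-<\hat F(\vartheta|x)<\gamma_+$, and it implies the corresponding weak inequalities. Theorem 4.1 gives the coverage in part 1.

With constant $\ell_n\ge8/\pi$ one still has $|I_5|\asymp n$. Theorem 3.1, (4.1) and case 1 of both lemmas then hold with the same proofs. In either setting, (4.2) and Chebyshev's inequality give

$$\hat F(y|X_0)-F(y|X_0)=O_P(\hat\sigma(X_0)),$$

uniformly over choices of $y$ that depend only on $\mathcal A$ and $X_0$. Taking $y=\vartheta$ proves honesty for large $z$.

Now take $y=\vartheta\pm J\hat\sigma(X_0)$. By (H4), the interval lies between these two points with probability close to one when $J$ is large. The bound on $\hat\sigma$ gives the lengths. ∎

To show that these lengths cannot be reduced, consider the reference link

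$$F_0(y,u)=G(u)\Phi(y+1)+(1-G(u))\Phi(y),\qquad G=(1+\Phi)/3.$$

**Theorem 4.2.** Assume (H1). Let $0<\|\theta_0\|<1$ and $\|\Gamma^{-\nu}\theta_0\|<R$. Let $M$ be large enough and $\kappa$ small enough, so that $(\theta_0,F_0)$ satisfies (H2)–(H4) with room to spare. For every $\eta>0$ there is $c>0$ such that every honest interval satisfies

$$\liminf_n\ \mathbb P_{\theta_0,F_0}\{|C_n(X_0)|\ge c\tau_n\}\ge1-2\xi-\eta,\tag{4.4}$$

$$\liminf_n\ \sup_{\mathcal M_\nu}\ \mathbb P\{|C_n(X_0)|\ge cL_{n,\nu}\}\ge1-2\xi-\eta.\tag{4.5}$$

*Proof.* Under $F_0$, the response is generated from a Bernoulli label with success probability $G(U)$. Revealing the labels of the complete cases can only increase distances between models. The quantile is a function of the success probability, and its derivative is bounded away from zero on $[1/4,3/4]$.

For $w\in\mathcal H$, let $P_w$ be the model with index $\theta_0+w$ and link $F_0(y,\cdot-\langle w,\mu\rangle)$. Its success probability is $G(U+D_w)$, where now $U=\langle\theta_0,X\rangle$ and $D_w=\langle w,X-\mu\rangle$. By Lemma 3.1 and $G'>0$, the following holds when $\|w\|_\Gamma$ is small. With probability as close to one as desired, the quantile at $X_0$ under $P_w$ differs from those under $P_0$ and $P_{-w}$ by at least a constant multiple of $\|w\|_\Gamma$.

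Let $\varphi_j$ be the eigenvectors of $\Gamma$, and let $c_0$ be a small constant.

*The term $\tau_n$.* Let $k$ be the largest integer with $\lambda_k\ge\sqrt k/n$. Then $\tau_n^2\le3\sqrt k/n$. Also $k^{3/2}\le Cn$, because $\lambda_k\le C/k$. Put $\varrho^2=c_0\sqrt k/n$ and

$$w_\omega=\varrho k^{-1/2}\sum_{j\le k}\omega_j\lambda_j^{-1/2}\varphi_j,$$

with independent random signs $\omega_j$. Then $\|w_\omega\|_\Gamma=\varrho$ and $\|w_\omega\|^2\le c_0$. These models therefore lie in $\mathcal M$ for large $n$.

For one observation, the likelihood ratios of $P_{w_\omega}$ and $P_{w_{\omega'}}$ with respect to $P_0$ have product moment

$$1+\pi\,\mathbb E_1\frac{\{G(U+D_{w_\omega})-G(U)\}\{G(U+D_{w_{\omega'}})-G(U)\}}{G(U)(1-G(U))}=1+\frac{\varrho^2}{k}\,\omega^{\top}\Sigma\,\omega'+O(\varrho^3).$$

Here $\Sigma$ is a $k\times k$ matrix of bounded operator norm, by Taylor's formula and Lemma 3.1(i). Use $1+u\le\exp u$ and $\mathbb E\exp\langle\omega,u\rangle\le\exp(|u|^2/2)$. The mixture of the $n$-sample laws then satisfies

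$$1+\chi^2\le\exp(Cn^2\varrho^4/k+Cn\varrho^3)\le\exp(Cc_0^{3/2}).$$

For small $c_0$, it is within $\eta/4$ of the reference law in total variation.

Under the mixture, $C_n(X_0)$ contains the true quantile with probability at least $1-\xi-o(1)$. It contains the reference quantile with probability at least $1-\xi-\eta/4-o(1)$. These two values are at least $c\tau_n$ apart with probability at least $1-\eta/4$. Transferring the event $|C_n(X_0)|\ge c\tau_n$ back to the reference law proves (4.4).

*The other two terms.* Draw a model $P$ in $\mathcal M_\nu$ at random, independently of $X_0$. Suppose that a second model $P'$ is built from $P$ and $X_0$ and has, given $X_0$, the same distribution as $P$. Suppose that the expected total variation between the two $n$-sample laws is at most $\eta/2$. Suppose also that the two quantiles at $X_0$ are at least $d$ apart with probability at least $1-\eta/2$. Then, by honesty, an interval computed under $P$ has length at least $d$ with probability at least $1-2\xi-\eta-o(1)$.

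For $\rho_{n,\nu}$, let $k$ be the largest integer with $\lambda_k^{1+2\nu}\ge k/n$, so that $\rho_{n,\nu}^2\le3k/n$. Take $P=P_w$, with

$$w=(c_0k/n)^{1/2}\sum_{j\le k}\omega_j\lambda_j^{-1/2}\varphi_j$$

and $\omega$ uniform on the unit sphere of $\mathbb R^k$. Then $\|\Gamma^{-\nu}w\|^2\le c_0$, so the model is in $\mathcal M_\nu$. Obtain $w'$ by reflecting $\omega$ in the hyperplane orthogonal to $(\lambda_j^{-1/2}\langle\varphi_j,X_0-\mu\rangle)_{j\le k}$. Then $D_{w'}(X_0)=-D_w(X_0)$, and the expected Kullback–Leibler divergence is at most $Cn\,\mathbb E\|w-w'\|_\Gamma^2=4Cc_0$. By Pinsker's inequality, one may take $d=c\rho_{n,\nu}$.

For $\varepsilon_n$, keep $\theta_0$ and add to $G$ the function

$$c_0\varepsilon_n\sum_{j\in\mathbb Z}\omega_j\,\varkappa(u\varepsilon_n^{-1/s}-j).$$

Here the $\omega_j$ are independent random signs, and $\varkappa$ is smooth, positive on $(0,1)$ and zero elsewhere. These models lie in $\mathcal M_\nu$ for small $c_0$ and large $n$. Obtain $P'$ by changing the sign of the term whose support contains $\langle\theta_0,X_0\rangle$. Since $U$ has a bounded density, the divergence is at most $Cc_0^2n\varepsilon_n^{2+1/s}=Cc_0^2$, and one may take $d=c\varepsilon_n$.

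Choosing for each $n$ the largest of the three terms proves (4.5). ∎

**Corollary 4.3.** Assume the conditions of Theorem 4.2.

1. Let $\nu\ge1/2$. An honest interval of length $O_P(n^{-s/(2s+1)})$, uniformly on $\mathcal M_\nu$, exists if and only if $\lambda_j=O(j^{-s})$.
2. If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, the optimal order of length on $\mathcal M_\nu$ is $n^{-a_*}$, where
$$a_*=\min\Big\{\frac{s}{2s+1},\ \frac{\alpha(1+2\nu)}{2\alpha(1+2\nu)+2},\ \frac{\alpha}{2\alpha+1}\Big\}.$$

*Proof.* Corollary 4.2(2) and Theorem 4.2 identify the optimal order as $L_{n,\nu}$. Evaluating (2.4) gives part 2. It also shows that $L_{n,\nu}=O(\varepsilon_n)$ when $\lambda_j=O(j^{-s})$ and $\nu\ge1/2$.

Conversely, suppose that $\tau_n=O(\varepsilon_n)$. For every $n$, the minimising $k$ then satisfies $k\le Cn^{2/(2s+1)}$ and $\lambda_{k+1}\le Cn^{-2s/(2s+1)}$. As the eigenvalues decrease, $\lambda_j=O(j^{-s})$. ∎

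**Remark 4.2.** Coverage that is uniform over $\mathcal M$ at one prescribed curve can cost much more, as in Low (1997) and Cai and Hall (2006). For $x\ne\mu$, put

$$r_n^2=\langle x-\mu,(n\Gamma+\mathrm{Id})^{-1}(x-\mu)\rangle,\qquad w=c_0r_n^{-1}(n\Gamma+\mathrm{Id})^{-1}(x-\mu).$$

Then $\|w\|\le c_0$, $n\|w\|_\Gamma^2\le c_0^2$ and $D_w(x)=c_0r_n$. Comparing $P_w$ with $P_0$ shows that such an interval has length at least of order $r_n$ at the reference model.

For Brownian curves and constant $p$, the law of large numbers gives $r_n\ge cn^{-1/4}$ eventually, for almost every $x$. With $s=2$, Theorem 4.1(2) gives, up to the factor $\ell_n$, the rate $n^{-1/3}$ for every index and $n^{-2/5}$ when $\nu\ge1/2$. Hence these faster rates cannot hold uniformly over models at a prescribed typical curve.

## 5. Conclusions

Under (H1)–(H3), the normal approximation for kernel conditional distribution and quantile estimators remains valid at almost every curve when the functional index is estimated, provided that the bandwidth reflects the estimated index error. Under (H4) as well, the optimal length of honest intervals is the sum of three terms. They are the errors of estimating the link, estimating the index, and detecting a wrong index. The last term remains however smooth the true index is. It is of no larger order than the known-index rate exactly when $\lambda_j=O(j^{-s})$.

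The procedure requires $s$ and $M$, and it searches over finite nets, so no claim is made about computational efficiency. Dependent observations and links with $s\le1$ are not covered.
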